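# Lower Bounds for Reformulations with Two Variables per Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for linear programs with two variables per inequality (TVPI) apply to every polyhedron that is given as an affine image of a TVPI polyhedron. We prove lower bounds on the number of variables in such exact reformulations. The bounds are unconditional, and they allow arbitrary real coefficients and any number of inequalities. The $k\times k$ assignment polytope requires $2^{\Omega(\sqrt k)}$ variables. The shortest path polytope of the complete acyclic network on $k$ nodes requires $k^{\Theta(\log k)}$. The triangle inequalities on $k$ points require $2^{\Omega(k)}$, and so does a subsystem of only $O(k)$ of them. Hence, passing from $m$ inequalities with three variables each to a TVPI system costs $2^{\Theta(m)}$ variables in the worst case, even when all nonzero coefficients are $\pm1$.

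## 1. Introduction

We ask which linear programs can be rewritten with two variables per inequality, in the following sense.

**Definition 1.1** A *TVPI polyhedron* is the solution set of finitely many linear inequalities, each with at most two nonzero coefficients. A *TVPI lift* of a nonempty polyhedron $P$ is a TVPI polyhedron $Q\subseteq R^n$ together with an affine map $\pi$ such that $\pi(Q)=P$. We denote the least possible $n$ by $\tau(P)$. The coefficients are arbitrary reals, and the inequalities are not counted.

A lift replaces the maximization of $c^Tz$ over $P$ by that of $c^T\pi(u)$ over $Q$, for all $c$ at once. Thus $\tau$ measures how far TVPI algorithms can be extended by substitutions and auxiliary variables.

Shostak [21] described the infeasible TVPI systems in terms of paths and cycles. Aspvall and Shiloach [2] decided feasibility in polynomial time, and Megiddo [17] did so in strongly polynomial time. Faster algorithms are due to Cohen and Megiddo [3], Hochbaum and Naor [9], and Karczmarz [13]. Dadush, Koh, Natura, Olver, and Végh [4] optimized an arbitrary linear objective in strongly polynomial time, which settled a problem left open in [3].

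Cohen and Megiddo also characterized TVPI polyhedra [3, Proposition 2.12]. Their characterization depends on the coordinates and does not exclude lifts. Indeed, every simplex is affinely equivalent to a TVPI polytope $0\le u_1\le\dots\le u_n\le 1$, so every polytope has a lift. Some lifts are small. In a planar network, flows are described by potentials on the faces, and capacities become two-variable inequalities (see [15]). Parallel complexity gives no obstacle to a general construction, since optimization over TVPI polyhedra is $\mathcal P$-complete [16].

The closest previous lower bounds are those of Fiorini and Pashkovich [7], who considered lifts by uncapacitated flows and proved an exponential bound for the assignment polytope. Monotone formulas correspond to constructions by Minkowski sums and convex hulls (see [10]), which yield special TVPI lifts (Proposition 2.2). For formulas, a $k^{\Omega(\log k)}$ bound for paths goes back to Shamir and Snir [20]. Higashitani and Ohsugi [8] studied when a flow polytope is unimodularly equivalent to an order polytope, which is a question without auxiliary variables. Finally, straight line complexity is polynomial for TVPI programs [4] and exponential for certain programs with three variables per inequality [1, 14]. The latter examples have coefficients with exponentially many bits.

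We consider three families that are described by polynomially many inequalities with coefficients $0,\pm1$.

i. The polytope $B_k$ of doubly stochastic $k\times k$ matrices satisfies $2^{\Omega(\sqrt k)}\le\tau(B_k)\le 2^{O(k)}$.

ii. Let $\Pi_k$ be the convex hull of the incidence vectors of the paths from $1$ to $k$ in the network with arcs $(a,b)$, $1\le a<b\le k$. Then $\tau(\Pi_k)=k^{\Theta(\log k)}$.

iii. The cone defined by the inequalities $d_{ac}\le d_{ab}+d_{bc}$ on $k$ points has $\tau\ge2^{\Omega(k)}$. The same holds for a subsystem of $O(k)$ inequalities, for which the bound is optimal up to the constant in the exponent.

We know of no earlier superpolynomial bound on $\tau$ for any of these families. The first two have two nonzero entries per column in their equations. So TVPI programs cannot express even the duals of difference constraints in polynomial size.

Section 2 contains the upper bounds and the lattice properties that we need. Section 3 treats assignments, by turning a path-and-cycle certificate into a communication protocol. Section 4 treats paths, by repeatedly discarding half of the variables of a lift. Section 5 treats triangle inequalities, by a rank argument applied to the median of three points. Section 6 contains concluding remarks.

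## 2. Preliminaries

### 2.1. Operations on lifts

**Proposition 2.1** *If $P'$ is an affine image of $P$, a nonempty face of $P$, or the cone generated by $P-v$ for some $v\in P$, then $\tau(P')\le\tau(P)$.*

**Proof:** Let $(Q,\pi)$ be a lift of $P$. The first case is immediate. The preimage in $Q$ of a face is a face of $Q$, and is obtained by turning some inequalities into equations. For the last case, choose $o\in Q$ with $\pi(o)=v$. The cone generated by $Q-o$ is defined by the homogeneous parts of the inequalities that are tight at $o$. The linear part of $\pi$ maps it onto $P'$. ∎

An *order lift* is a lift defined by the bounds $0\le u_p\le1$ on all variables and by some inequalities $u_p\le u_q$. Such a polytope is the convex hull of its $0/1$ points, since each of its points is an average of the indicator vectors of its level sets. A single point has an order lift with no variables.

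**Proposition 2.2** *If $P_1,P_2$ have order lifts with $n_1,n_2$ variables, then $P_1+P_2$ has one with $n_1+n_2$ variables, and $\operatorname{conv}(P_1\cup P_2)$ has one with $n_1+n_2+1$.*

**Proof:** Let the lifts have variables $u,u'$ and maps $\pi_1,\pi_2$. For the sum, take their product. For the convex hull, add a variable $\theta\in[0,1]$ with $u'_q\le\theta\le u_p$ for all $p,q$, and use the map
$$\pi_1(u)+\pi_2(u')-\theta\,\pi_1(\mathbf 1)-(1-\theta)\,\pi_2(0).$$
This equals $\pi_1(u)$ when $\theta=0$, and $\pi_2(u')$ when $\theta=1$. ∎

**Corollary 2.3** *We have $\tau(B_k)\le2^{O(k)}$ and $\tau(\Pi_k)\le k^{O(\log k)}$. A nonempty polyhedron defined by $m$ inequalities in $O(m)$ variables has $\tau\le2^{O(m)}$.*

**Proof:** By fixing the set of columns that are matched to the first $\lfloor k/2\rfloor$ rows, we express $B_k$ as the convex hull of at most $2^k$ sums of copies of $B_{\lfloor k/2\rfloor}$ and $B_{\lceil k/2\rceil}$. Recursion gives the first bound.

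For $a\le b$, let $W_i(a,b)$ be the convex hull of the paths from $a$ to $b$ with at most $2^i$ arcs. Then $W_{i+1}(a,b)$ is the convex hull of the sets $W_i(a,c)+W_i(c,b)$, $a\le c\le b$. By induction, $W_i(a,b)$ has an order lift with fewer than $(2k)^i$ variables. Take $i=\lceil\log_2k\rceil$.

The last polyhedron is generated by $2^{O(m)}$ points and directions. It is therefore an image of the product of a simplex and an orthant of dimension $2^{O(m)}$. ∎

### 2.2. Monotone cones

This subsection is used only in Sections 4 and 5. We write $u\wedge v$ and $u\vee v$ for the coordinatewise minimum and maximum, $\operatorname{supp}u$ for the support of $u$, and $\mathbf 1_S$ for the indicator vector of $S$.

**Definition 2.4** A *monotone cone* is defined by finitely many inequalities $\sigma(u)=\beta u_q-\alpha u_p\ge0$, where $\alpha,\beta\ge0$. An *order cone* is defined by inequalities $u_p\le u_q$.

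Monotone cones are closed under $\wedge$ and $\vee$. The next construction has one variable for each vertex of the associated graph of [3].

**Proposition 2.5** *Every polyhedral cone $K$ is a linear image of a monotone cone that lies in the nonnegative orthant of $R^{2\tau(K)}$.*

**Proof:** Let $n=\tau(K)$. By the proof of Proposition 2.1 with $v=0$, $K$ is a linear image of a cone $Q\subseteq R^n$ defined by homogeneous two-variable inequalities. Write each of them as $\alpha p(\xi)\le\beta q(\xi)$, where $\alpha,\beta\ge0$ and $p,q$ are among the $2n$ functions $\pm\xi_i$. Introduce a variable $u_p\ge0$ for each such function, and replace the inequality by
$$\alpha u_p\le\beta u_q,\qquad \beta u_{-q}\le\alpha u_{-p}.$$
If $u$ solves the new system, the point with coordinates $u_{\xi_i}-u_{-\xi_i}$ lies in $Q$. Every $\xi\in Q$ is obtained in this way, from $u_p=\max\{p(\xi),0\}$. ∎

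During the proofs we shall keep only some of the inequalities of the cone being lifted.

**Definition 2.6** Let $\Lambda$ be a finite set of linear functionals on a space $L$. A *$\Lambda$-model of size $n$* is a monotone cone $C\subseteq R^n$ with a linear map $\pi:R^n\to L$ such that $\varphi(\pi(u))\ge0$ for all $u\in C$ and $\varphi\in\Lambda$. We write $z\equiv z'$ if $\varphi(z)=\varphi(z')$ for all $\varphi\in\Lambda$.

By Farkas' lemma, each $\varphi\circ\pi$ is a nonnegative combination of the forms $\sigma$ that define $C$. We fix one combination, and say that $\varphi$ *uses* the inequalities with positive coefficients. Since $(u\wedge v)+(u\vee v)=u+v$, the following holds for $u,v\in C$ and $\varphi\in\Lambda$:
$$\varphi(\pi(u))=\varphi(\pi(v))=0\quad\Longrightarrow\quad\varphi(\pi(u\wedge v))=\varphi(\pi(u\vee v))=0. \tag{1}$$

**Proposition 2.7** *Let $(C,\pi)$ be a $\Lambda$-model, and let $u_x\in C$ $(x\in X)$ be nonnegative vectors. There are a $\Lambda$-model $(C',\pi)$ of the same size and nonnegative vectors $u'_x\in C'$ such that*

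i. *$\operatorname{supp}u'_x\subseteq\operatorname{supp}u_x$ and $\pi(u'_x)\equiv\pi(u_x)$, and*

ii. *$\pi(u'_x\wedge u'_y)\not\equiv0$ whenever the supports of $u'_x$ and $u'_y$ intersect.*

**Proof:** Define $C'$ by the inequalities that are used by some $\varphi\in\Lambda$. Then $C'\supseteq C$, and $(C',\pi)$ is a model. Every $g\in C'$ with $\pi(g)\equiv0$ satisfies all the inequalities of $C'$ with equality.

Choose nonnegative $u'_x\in C'$ with minimal supports subject to part i. Suppose that $g=u'_x\wedge u'_y\neq0$ and $\pi(g)\equiv0$. Then $u'_x-\theta g\in C'$ for every $\theta$. The largest $\theta$ for which this vector is nonnegative contradicts the minimality. ∎

**Proposition 2.8** *Let $(C,\pi)$ be a $\Lambda$-model, let $v\in C$ be nonnegative, and suppose that the functionals in $\Lambda'\subseteq\Lambda$ vanish at $\pi(v)$. There is a $\Lambda'$-model $(C',\pi')$ of size $|\operatorname{supp}v|$ with the following properties.*

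i. *$C'$ is an order cone, and $\pi'(\mathbf 1)=\pi(v)$.*

ii. *For every nonnegative $u\in C$, $\pi(u\wedge v)$ is a combination, with positive coefficients, of vectors $\pi'(\mathbf 1_S)$ with $\mathbf 1_S\in C'$. Each $\varphi\in\Lambda'$ that vanishes at $\pi(u\wedge v)$ vanishes at all these vectors.*

**Proof:** For a vector $g$ indexed by $\operatorname{supp}v$, put $\hat g_p=g_pv_p$ on $\operatorname{supp}v$ and $\hat g_p=0$ elsewhere. Let $\pi'(g)=\pi(\hat g)$. Define $C'$ by the conditions $\sigma(\hat g)\ge0$ for the inequalities that are tight at $v$.

For such an inequality we have $\beta v_q=\alpha v_p$. So $\sigma(\hat g)$ is either identically zero or a positive multiple of $g_q-g_p$, and $C'$ is an order cone. The members of $\Lambda'$ use only inequalities that are tight at $v$, so we obtain a $\Lambda'$-model.

Finally, $u\wedge v=\hat g$ for some nonnegative $g\in C'$. Decompose $g$ into its level sets. Their indicator vectors lie in $C'$, and every $\varphi\in\Lambda'$ is nonnegative on their images. This gives part ii. ∎

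## 3. The assignment polytope

The result of this section is the following.

**Theorem 3.1** $\tau(B_k)\ge2^{\Omega(\sqrt k)}$.

We identify permutations with perfect matchings between $k$ rows and $k$ columns. A set $U$ of rows and columns is *unbalanced* if it contains different numbers of the two. Every perfect matching then contains an edge of the cut $\delta(U)$. We show that a small lift lets two players find such an edge with little communication.

The binary search below follows Karchmer and Wigderson [12], and the reduction from disjointness adapts that of Raz and Wigderson [18]. The additional difficulty is that the players cannot exchange real numbers. We overcome it by giving one player two matchings.

### 3.1. Rare values

Let $k$ be even. A *random pair* is a pair $(x,x')$ with $x'=x\iota$, where $x$ is a uniform permutation and $\iota$ is an independent uniform involution without fixed points. A value of a function $g$ on permutations is *$\theta$-rare* if it is attained at most $\theta k!$ times.

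**Proposition 3.2** *Let $\eta$ be the probability, for a random pair, that $g(x)=g(x')$ and that this value is $\theta$-rare. For every integer $t\ge1$,*
$$\eta^2\le k2^{-t}+\theta k^{2t+1}.$$

**Proof:** Let $\iota'$ be an independent copy of $\iota$. By the Cauchy–Schwarz inequality, $\eta^2$ is at most the probability that $g(x\iota)=g(x\iota')$ and that this value is rare. The permutation $y=x\iota$ is independent of $(\iota,\iota')$, and $x\iota'=y\iota\iota'$. It therefore suffices to bound $\Pr\{\iota\iota'\in A\}$ for a fixed set $A$ of at most $\theta k!$ permutations.

View $\iota$ and $\iota'$ as matchings on the rows, and let $c$ be the number of components of their union. Expose $\iota'$ one edge at a time. When $2i$ points remain unmatched, the next edge closes a component with probability $1/(2i-1)$. Hence
$$E(2^c)=\prod_{i=1}^{k/2}\Big(1+\frac1{2i-1}\Big)\le \frac k2+1\le k,$$
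and $\Pr\{c>t\}\le k2^{-t}$.

The permutation $\rho=\iota\iota'$ has $2c$ cycles, and $\iota\rho=\rho^{-1}\iota$. Given $\rho$, the pair $(\iota,\iota')$ is thus determined by one value of $\iota$ on each cycle. So at most $\theta k!\,k^{2t}$ pairs have $c\le t$ and $\iota\iota'\in A$. The total number of pairs is $((k-1)!!)^2\ge(k-1)!$. ∎

### 3.2. Finding an edge of a cut

Fix a lift $(Q,\pi)$ of $B_k$ with $n$ variables, where $k\ge4$ is even. Comparing dimensions gives $n\ge k$. Write the inequalities as $\sigma_e(u)\ge0$, omitting those that involve no variable. After composing $\pi$ with a retraction onto the affine hull of $B_k$, we may assume that $\pi(u)$ has unit row and column sums for all $u\in R^n$.

For each edge $j$, the minimum of the entry $\pi_j$ over $Q$ is zero. By duality, $\pi_j$ is a combination, with positive coefficients, of the functions $\sigma_e$ in some set $E_j$. For every permutation $x$ fix a preimage $a(x)\in Q$. Then
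$$e\in E_j\ \text{ and }\ \sigma_e(a(x))\ne0\quad\Longrightarrow\quad j\in x. \tag{2}$$

Let $U$ be unbalanced. Consider the equations $\sigma_e(u)=0$, for $e\in E_j$ and $j\in\delta(U)$, and label each by such an edge $j$. They have no solution in $R^n$. Indeed, the image of a solution would have unit row and column sums and would vanish on $\delta(U)$, which forces $U$ to be balanced.

We extract a certificate in the manner of Shostak [21]. Join two variables if they occur in a common equation, and take a connected component whose equations are inconsistent. Choose a spanning tree of this component, with root $o$. The tree equations are equivalent to $u_p=f_p(u_o)$ for certain affine functions $f_p$. After substitution, the other equations of the component have one unknown and no common solution. So at most two of them already have no common solution. Call these the *closing equations*.

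Suppose that Alice holds two permutations $x,x'$, and that Bob holds $U$ and its certificate. Put $a=a(x)$ and $a'=a(x')$. A variable $p$ of the tree is *good* if $a_p=f_p(a_o)$ and $a'_p=f_p(a'_o)$. Otherwise it is *bad*. The root is good. Set
$$t=\lceil\log_2(200kn^2)\rceil,\qquad\theta=1/(200n^2k^{2t+1}).$$

**Algorithm 3.3** [Find an edge of $x\cup x'$ in $\delta(U)$]

i. Bob announces $o$ and the labels of the closing equations. If one of these labels is in $x\cup x'$, return it.

ii. Alice announces whether $a_o=a'_o$. If so, and this is a $\theta$-rare value of the function $y\mapsto a(y)_o$, they give up. If $a_o=a'_o$ is not rare, she sends its index in the list of values that are not rare.

iii. They test the at most four variables of the closing equations, and find a bad one.

iv. By binary search on the tree path from $o$ to this variable, they find a good variable with a bad child. Bob announces the label of the tree equation between the two. Alice returns this label if it is in $x\cup x'$.

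If step iii or iv fails, they give up.

**Proposition 3.4** *Algorithm 3.3 can be implemented with shared randomness and $O(\log^2n)$ bits of communication. Every edge that it returns is in $(x\cup x')\cap\delta(U)$. If $(x,x')$ is a random pair, and $U$ is any unbalanced set that may be correlated with it, an edge is returned with probability at least $0.8$.*

**Proof:** To test $p$, Bob first names it. If $a_o\neq a'_o$, Alice computes the affine function that maps $a_o,a'_o$ to $a_p,a'_p$. The variable is good exactly when this function equals Bob's function $f_p$. If $a_o=a'_o$, Bob knows this value from step ii, and they compare $(a_p,a'_p)$ with $(f_p(a_o),f_p(a_o))$.

In both cases they test the equality of two objects, one known to each player. Only finitely many objects can occur. A shared random hash function with $O(\log n)$ output bits therefore makes all $O(\log n)$ tests correct with probability at least $0.9$. Step ii takes $O(\log(1/\theta))=O(\log^2n)$ bits.

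Proposition 3.2 gives $\eta\le1/(10n)$ for each of the $n$ coordinate functions of $a$. Hence they give up in step ii with probability at most $0.1$.

Suppose that they reach step iii and that all tests are correct. By (2), $a$ satisfies the closing equations. If all their variables were good, $a_o$ would solve them after substitution, which is impossible. So step iii succeeds. The equation found in step iv fails at $a$ or at $a'$, and by (2) its label is in $x\cup x'$. ∎

### 3.3. The reduction

We use the theorem of Kalyanasundaram and Schnitger [11]: deciding whether two subsets of $\{1,\dots,m\}$ intersect, with shared randomness and error at most $1/3$, requires $\Omega(m)$ bits of communication.

**Proof of Theorem 3.1:** Smaller assignment polytopes are faces of larger ones, so we may assume that $k=4m+2$. Split the rows into pairs $R_0$ and $R_i,R'_i$ $(1\le i\le m)$, and split the columns likewise into pairs $C_0,C_i,C'_i$. Let Alice hold $A$ and Bob hold $B$, where $A,B\subseteq\{1,\dots,m\}$.

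Alice forms *blocks* of two rows and two columns. One is the *planted* block $R_0C_0$. For $i\notin A$ she takes $R_iC_i$ and $R'_iC'_i$, and for $i\in A$ she takes $R_iC'_i$ and $R'_iC_i$. Each block has two perfect matchings. She puts one in $x$ and the other in $x'$. Bob takes the unbalanced set
$$U=R_0\cup\bigcup_{i\in B}(R_i\cup C_i).$$

They relabel the rows and the columns by shared independent uniform permutations, which makes $(x,x')$ a random pair. They run Algorithm 3.3 on the relabeled triple $(x,x',U)$, and report an intersection if it returns an edge outside the planted block.

If $A\cap B=\emptyset$, only the planted block meets $\delta(U)$, and no intersection is reported.

Otherwise, at least two blocks have their rows in $U$ and their columns outside $U$, and one of these is planted. Exchanging two such blocks preserves $(x,x',U)$. Given the relabeled triple, the planted block is therefore uniform among them. So an intersection is reported with probability at least $0.8/2$.

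Three independent runs reduce the error below $1/3$. It follows that $\log^2n=\Omega(m)$. ∎

## 4. The shortest path polytope

In this section we show that the construction of Corollary 2.3 is optimal for paths, up to the constant in the exponent.

**Theorem 4.1** $\tau(\Pi_k)=k^{\Theta(\log k)}$.

Let $w\ge r\ge1$. Consider a network with a source, layers $1,\dots,r$ of $w$ nodes each, and a sink, with all arcs between consecutive levels. A source-sink path $x$ is a sequence $x_1,\dots,x_r$ of nodes, one in each layer. Its incidence vector is denoted by $\chi_x$. Let $L$ be the space of flows, of arbitrary sign, that are conserved in layers $1,\dots,r$. Let $K\subseteq L$ be the cone generated by the vectors $\chi_x$.

**Proposition 4.2** $(4\tau(K))^7\ge(w/r)^{\log_2(r+1)}$.

The proof shrinks a model while retaining a segment of many paths. The segment becomes shorter only when nodes are fixed, and each fixed node reduces the number of possible paths by a factor of $w$.

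For an interval $I$ of layers and a set $X$ of paths, let $Z(I,X)$ be the set of all arcs incident to the nodes $x_i$ $(i\in I,\ x\in X)$. We identify arcs with coordinate functionals on $L$. Put $n_0=4\tau(K)$.

**Definition 4.3** A *state* consists of a nonempty interval $I\subseteq\{1,\dots,r\}$, a nonempty set $X$ of paths, an integer $c\ge0$, a $Z(I,X)$-model $(C,\pi)$ of size $n$, and nonnegative vectors $u_x\in C$ $(x\in X)$, such that

i. $\pi(u_x)\equiv\chi_x$ and $|\operatorname{supp}u_x|\le n/2$,

ii. all paths in $X$ agree on some $c$ layers outside $I$,

iii. $|I|+1\ge2^{-c}(r+1)$, and

iv. $|X|\ge w^rr^{-c}(n/n_0)^7$.

**Proof of Proposition 4.2:** There is a state with all layers, all paths, $c=0$, and $n=n_0$. To obtain it, apply Proposition 2.5, compose the map with a linear retraction onto $L$, and add $n_0/2$ dummy variables. Now consider a state with the least $n$. We may assume that its vectors satisfy part ii of Proposition 2.7.

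*Overlapping supports.* The supports are nonempty, because $\chi_x\not\equiv0$. For some $j\ge1$, at least $2^{-j}|X|$ of them have sizes in $(2^{-j-1}n,2^{-j}n]$. Some variable belongs to at least a $2^{-j-1}$ fraction of these supports. The corresponding paths form a set $X_1$ with $|X_1|\ge2^{-2j-1}|X|$.

*Comparing two paths.* Let $x,y\in X_1$. Denote by $A(x,y)$ the set of layers of $I$ in which they agree. If $A(x,y)\ne I$, let $I(x,y)$ be the leftmost longest interval in $I\setminus A(x,y)$.

The flow $z=\pi(u_x\wedge u_y)$ is nonnegative on $Z(I,X)$, and is not identically zero there. By (1), it vanishes on the arcs of $Z(I,X)$ outside $x\cup y$. Conservation at $x_i$ and $y_i$ shows that the total flow on $x\cup y$ entering a layer $i\in I$ equals the total leaving it. This amount is therefore the same for all $i\in I$, and it is positive.

In the layers of $I(x,y)$ the two paths are disjoint. Hence $z$ has a constant value $\alpha(x,y)$ on the arcs of $x$ incident to these layers, and
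$$\alpha(x,y)+\alpha(y,x)>0.$$
Write $x\to y$ if $A(x,y)=I$ or $\alpha(x,y)>0$. For all $x,y\in X_1$, including $x=y$, we have $x\to y$ or $y\to x$. Fix $y$ such that $x\to y$ for at least half of the paths $x\in X_1$.

*Fixing nodes.* We have $\sum_{A\subseteq I}r^{-|A|}\le(1+1/r)^r<3$. So for some $A$, at least an $r^{-|A|}/3$ fraction of the paths $x\to y$ have $A(x,y)=A$. Call their set $X_2$, and put $c'=c+|A|$ and $n'=|\operatorname{supp}u_y|$. Since $1\le n'\le2^{-j}n$,
$$|X_2|\ \ge\ \frac{2^{-2j}r^{-|A|}|X|}{12}\ \ge\ 2\cdot2^{-7j}r^{-|A|}|X|\ \ge\ 2w^rr^{-c'}(n'/n_0)^7. \tag{3}$$
All paths in $X_2$ agree on $c'$ layers.

*The case $A\neq I$.* We construct a smaller state, which is a contradiction. Let $I'$ be the common interval $I(x,y)$ of the paths $x\in X_2$. Then
$$|I'|+1\ge\frac{|I|+1}{|A|+1}\ge2^{-c'}(r+1).$$
The set $Z'=Z(I',X_2)\subseteq Z(I,X)$ contains no arc of $y$. Apply Proposition 2.8 with $v=u_y$ to obtain a $Z'$-model $(C',\pi')$ of size $n'$.

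For $x\in X_2$, the flow $\pi(u_x\wedge u_y)$ equals $\alpha(x,y)\chi_x$ on $Z'$, and $\alpha(x,y)>0$. Hence there is $\mathbf 1_{S_x}\in C'$ whose image is nonzero on $Z'$ and vanishes on the arcs of $Z'$ outside $x$. By conservation, this image equals a positive multiple of $\chi_x$ on $Z'$.

We may assume that $|S_x|\le n'/2$ for at least half of the paths. Otherwise, replace $(C',\pi')$ by $(-C',-\pi')$ and every $S_x$ by its complement. This does not change the images on $Z'$, because $\pi'(\mathbf 1)$ vanishes there. Keep the paths with $|S_x|\le n'/2$, and rescale their vectors. By (3), we have a state of size $n'<n$.

*The case $A=I$.* By condition iii, $2^{c'}\ge2^c(|I|+1)\ge r+1$. Also $|X_2|\le w^{r-c'}$. Together with (3), this gives
$$n_0^7\ge(w/r)^{c'}\ge(w/r)^{\log_2(r+1)}.$$
∎

**Proof of Theorem 4.1:** Take $r=\lfloor(k-2)^{1/3}\rfloor$ and $w=r^2$, and add an arc from the source to the sink. The path polytope of this network is a face of $\Pi_k$. Its cone at the one-arc path projects onto $K$. Propositions 2.1 and 4.2 give the lower bound, and Corollary 2.3 gives the upper bound. ∎

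## 5. Triangle inequalities

For a graph $H$, let $T(H)\subseteq R^{E(H)}$ be the cone defined by the three inequalities $d_{ac}\le d_{ab}+d_{bc}$ of each triangle. The *cut vector* of a $0/1$ coloring of the vertices is the indicator vector of the edges whose ends have different colors. It belongs to $T(H)$.

**Theorem 5.1** *There are graphs $H$ with $k$ vertices and $O(k)$ edges and triangles such that $\tau(K)\ge2^{\Omega(k)}$ for every polyhedral cone $K\subseteq T(H)$ that contains all cut vectors.*

Taking $K=T(H)$ matches the upper bound of Corollary 2.3. The cone of all triangle inequalities on $k$ points projects onto a cone $K$ as in the theorem, so it too has $\tau\ge2^{\Omega(k)}$.

The proof considers the median of three lifted cuts. Its image has a total weight that is a sum of three contributions, one from each cut. The contribution of a cut vanishes when the other two coincide. If the lift is small, these identities have low rank and can be extrapolated to three equal cuts. There all three contributions vanish, although the total does not.

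### 5.1. A rank bound

A *half-cube* is a subset of $\{0,1\}^m$ obtained by fixing one bit. A bar denotes complementation. The next proposition is Razborov's bound on submodular measures [19], specialized to rank. We include his argument.

**Proposition 5.2** *Let the rows and columns of a matrix $N$ have labels in $\{0,1\}^m$, with repetitions allowed. Let $\rho(F)$ be the rank of the submatrix with row labels in $F$ and column labels in $\bar F$. If $\rho(F)\le R$ for all half-cubes $F$, then $\rho(F)\le4mR$ for all sets $F$.*

**Proof:** Append to $N$ one unit column for each row, with the label of that row. Then $\rho(F)$ is the rank of all columns with labels in $\bar F$, minus the number of rows with such labels. Thus $\rho$ is submodular. As it is nonnegative, it is subadditive under both unions and intersections.

Let $G,G'$ be independent and uniform among the sets that depend only on the first $i$ bits, and let $e_i=E\rho(G)$. We have $e_0=0$. If $F$ is a half-cube of bit $i+1$, then
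$$(G\cap F)\cup(G'\cap\bar F)=(G\cup\bar F)\cap(G'\cup F)$$
is uniform among the sets that depend only on the first $i+1$ bits. Using both expressions,
$$2e_{i+1}\le E\big[\rho(G\cap F)+\rho(G\cup F)+\rho(G\cap\bar F)+\rho(G\cup\bar F)\big]\le2e_i+2R.$$
Hence $e_m\le mR$. Every set has the form $(G\cap\bar G')\cup(\bar G\cap G')$, where $G$ and $G'$ are now dependent but each is uniform among all sets. Subadditivity completes the proof. ∎

The *rank* of a function of three arguments is the least number of products $f(x)g(y)h(z)$ whose sum it is.

**Proposition 5.3** *Let $X\subseteq\{0,1\}^m$ and $m,R\ge1$. Let $M(x,y,z)$ be a symmetric real function on $X^3$. Let $D(x;y,z)$ be defined for $x\notin\{y,z\}$ and symmetric in $y,z$. Suppose that*

i. *$M(x,y,z)=D(x;y,z)+D(y;x,z)+D(z;x,y)$ for distinct $x,y,z$,*

ii. *$M(x,x,x)\neq0$ for all $x$, and $D(x;y,y)=0$ for $x\ne y$, and*

iii. *$M$ has rank at most $R$, and so does the restriction of $D$ to $x\in F\cap F'$, $y\notin F$, $z\notin F'$, for any two half-cubes $F,F'$.*

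*Then $|X|\le36(4m)^3R^2$.*

**Proof:** Fill the undefined values of $D$ with zeros, and put $R'=(4m)^3R^2$. We first claim that for every $U\subseteq X$, the vectors
$$\big(D(x;y,z)\big)_{x\in U,\ y\notin U}\qquad(z\notin U) \tag{4}$$
span a space of dimension at most $R'$.

Fix a half-cube $F'$, and restrict $D$ to $x\in F'$, $z\notin F'$. Arrange it as a matrix in two ways: with rows $x$ and columns $(y,z)$, and with rows $(x,z)$ and columns $y$. In both, label rows by $x$ and columns by $y$. By iii and Proposition 5.2, both matrices have rank at most $4mR$ on $x\in U$, $y\notin U$. Expanding in the resulting bases of functions of $x$ and of $y$ shows that $D$ has rank at most $(4mR)^2$ on
$$x\in U\cap F',\quad y\notin U,\quad z\notin F'.$$
Now take the matrix with rows $(x,y)$, where $x\in U$ and $y\notin U$, and columns $z\in X$. Label them by $x$ and $z$. We have just bounded its rank on every half-cube by $(4mR)^2$. Proposition 5.2 proves the claim.

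Assign the elements of $X$ independently and uniformly to four sets $U_0,\dots,U_3$. For $j\in\{1,2,3\}$ and $z\in U_0\cup U_j$, let $\psi_j(z)$ list the values $M(\cdot,\cdot,z)$ and the vectors (4) for the two sets $U=U_i$, $i\in\{1,2,3\}\setminus\{j\}$. The vectors $\psi_j(z)$ span a space of dimension at most $3R'$.

Call $z\in U_0\cup U_j$ *$j$-exceptional* if $\psi_j(z)$ is not in the span of $\psi_j(U_j\setminus\{z\})$. The exceptional members of $U_j$ have independent vectors, so there are at most $3R'$ of them. Moving $z$ between $U_0$ and $U_j$ does not affect whether $z$ is $j$-exceptional. Hence the expected number of $j$-exceptional members of $U_0$ is also at most $3R'$.

Suppose that $|X|/4>9R'$. Then for some partition, some $x\in U_0$ is not exceptional for any $j$. Write
$$\psi_j(x)=\sum_{z\in U_j}c_j(z)\psi_j(z)\qquad(j=1,2,3),$$
and extend $M$ and $D$ multilinearly to the formal sums $c_j$. On the one hand, $M(c_1,c_2,c_3)=M(x,x,x)\neq0$. On the other hand, for $u\in U_1$,
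$$D(u;c_2,c_3)=D(u;c_2,x)=D(u;x,x)=0,$$
and the same holds with the indices permuted. The sets $U_1,U_2,U_3$ are disjoint, so i gives $M(c_1,c_2,c_3)=0$, a contradiction. ∎

### 5.2. The graph

Let $h$ be large. A *word* is a sequence $x=(x_1,\dots,x_{22})$ of symbols from $\{0,1\}^h$. For each three-element set $I\subseteq\{1,\dots,22\}$, the graph has a *block* of $h$ *sites*, and each site consists of $400$ vertices. There are two further vertices, the *poles* $s$ and $t$.

We assign a $0/1$ coloring of a block to every string of $3h$ bits. A site is *full* for $i$ distinct strings if all $2^i$ combinations of colors occur at its vertices. We require that any four or fewer strings have at least $h/2$ full sites.

Such an assignment exists. Under independent random colorings, a site fails to be full for four given strings with probability at most $16(15/16)^{400}<2^{-28}$. More than half of the sites fail with probability at most $2^h2^{-14h}$, and there are at most $2^{12h}$ quadruples.

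A word $x$ colors block $I$ according to the string $x_I$, gives $s$ the color $0$, and gives $t$ the color $1$.

Let $G$ be a graph of bounded degree on the set of all sites, in which any two disjoint sets of at least $h/6$ sites are joined by an edge. The union of the graphs of a sufficiently large constant number of random permutations has this property with positive probability. Indeed, there are $2^{O(h)}$ pairs of sets, and one permutation misses a given pair with probability $2^{-\Omega(h)}$.

Every set of at least $h/2$ sites contains a connected subset of at least $h/6$ sites. Otherwise, its components could be divided into two groups of at least $h/6$ sites each.

Two vertices are adjacent in $H$ if one is a pole, or if their sites are equal or adjacent in $G$. All vertices other than the poles have bounded degree. So $H$ has $O(h)$ vertices, edges, and triangles, and every edge lies in a triangle.

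Denote the cut vector of a word $x$ by $\delta_x$. Let $\Lambda$ be the set of triangle functionals $d_{ab}+d_{bc}-d_{ac}$. Such a functional vanishes at $\delta_x$ exactly when $x$ gives $b$ the color of $a$ or the color of $c$. For a set $Y$ of words, let $L(Y)$ be the common kernel of the members of $\Lambda$ that vanish at all $\delta_y$, $y\in Y$.

Cuts in general position span simplicial faces of the metric cone (see [5]). The following weaker property suffices for our sparse graph.

**Proposition 5.4** *For each nonempty set $Y$ of at most four words there are linear functionals $\lambda^Y_y$ $(y\in Y)$ on $L(Y)$ such that*

i. *$\sum_{y\in Y}\lambda^Y_y(d)=d_{st}$, and*

ii. *if $y_I\neq y'_I$ for all other $y'\in Y$, then $\lambda_y^Y(d)=d_e$ for an edge $e$ that is cut by $y$ and by no other member of $Y$. The edge depends only on $I$, $y_I$, and the set of strings $y'_I$.*

**Proof:** Let $d\in L(Y)$. An edge is *at* a site if each of its ends is a pole or belongs to that site. It is *private* to $y$ if $y$ is the only member of $Y$ that cuts it.

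Let $aa'$ and $bb'$ be private to $y$ and be at equal or adjacent sites. Name the ends so that $y$ gives $a$ and $b$ the color $0$. With the convention $d_{aa}=0$, the definition of $L(Y)$ gives
$$d_{aa'}+d_{a'b'}=d_{ab'}=d_{ab}+d_{bb'},\qquad d_{aa'}+d_{ab}=d_{a'b}=d_{a'b'}+d_{bb'}.$$
Adding the two equations yields $d_{aa'}=d_{bb'}$.

A *$y$-region* is a connected set of at least $h/6$ sites, each of which has an edge private to $y$. Any two $y$-regions intersect or are adjacent. So $d$ has the same value on all edges private to $y$ at sites of $y$-regions. Define $\lambda_y^Y(d)$ to be this value.

Under the hypothesis of ii, every site of block $I$ that is full for the set of strings $\{y'_I\mid y'\in Y\}$ has an edge private to $y$. We can therefore choose a $y$-region and a private edge using only the stated data.

There is a triple $I$ on which the words of $Y$ are pairwise distinct: add coordinates one at a time, each time separating two words that still agree. In particular, all the $\lambda_y^Y$ are defined. In this block, take a connected set of at least $h/6$ full sites. It is a region for every member of $Y=\{y_1,\dots,y_l\}$.

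Put $a_0=s$ and $a_l=t$. In one site of the region choose $a_i$, $0<i<l$, with color $1$ under $y_1,\dots,y_i$ and color $0$ under the other words. The edge $a_{i-1}a_i$ is private to $y_i$, and $d_{sa_i}=d_{sa_{i-1}}+d_{a_{i-1}a_i}$. Summation proves i. ∎

### 5.3. Medians in a lift

**Proof of Theorem 5.1:** Let $n=2\tau(K)$. Proposition 2.5 gives a $\Lambda$-model $(C,\pi)$ of size $n$, with nonnegative vectors $u_x\in C$ such that $\pi(u_x)=\delta_x$ for all $2^{22h}$ words $x$.

Each $2d_{ab}$ is a sum of two triangle functionals. Hence $\equiv$ is equality, and the vectors of $T(H)$ are nonnegative. We may assume that the $u_x$ satisfy part ii of Proposition 2.7. Some variable lies in the supports of at least $2^{22h}/n$ of them. Let $X_0$ be the set of these words.

For distinct $x,y\in X_0$, the vector $d=\pi(u_x\wedge u_y)$ is nonzero, and by (1) it lies in $T(H)\cap L(\{x,y\})$. We have $d_{sa}+d_{at}=d_{st}$ for all vertices $a$, and $d_{ab}\le d_{sa}+d_{sb}$ for all edges $ab$. Thus $d_{st}>0$. By Proposition 5.4, one of $\lambda_x^{\{x,y\}}(d)$ and $\lambda_y^{\{x,y\}}(d)$ is positive.

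It follows that there is $w\in X_0$ such that
$$\lambda_x^{\{w,x\}}(\pi(u_x\wedge u_w))>0$$
for at least $(|X_0|-1)/2$ words $x\neq w$. At least a $1/22$ fraction of these differ from $w$ in one common position $i_0$. Call their set $X$. Then
$$|X|\ge(2^{22h}/n-1)/44. \tag{5}$$

Apply Proposition 2.8 with $v=u_w$, where $\Lambda'$ consists of all members of $\Lambda$ that vanish at $\delta_w$. For every $x\in X$ we obtain a $0/1$ vector $g_x\in C'$ such that
$$\pi'(g_x)\in L(\{w,x\}),\qquad\lambda_x^{\{w,x\}}(\pi'(g_x))>0.$$

For $x,y,z\in X$, consider the median
$$g=(g_x\wedge g_y)\vee(g_y\wedge g_z)\vee(g_x\wedge g_z)=g_xg_y+g_yg_z+g_xg_z-2g_xg_yg_z, \tag{6}$$
where products are coordinatewise. Put $d=\pi'(g)$ and $Y=\{w,x,y,z\}$. By (1), $d\in L(Y)$. Define
$$M(x,y,z)=d_{st}-\lambda_w^Y(d),\qquad D(x;y,z)=\lambda_x^Y(d)\quad(x\notin\{y,z\}).$$

We verify the hypotheses of Proposition 5.3 with $m=22h$. The symmetries are clear. Part i of Proposition 5.4 gives hypothesis i, and also $M(x,x,x)>0$.

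Next, $D(x;y,y)=d_{ab}$, where $d=\pi'(g_y)\in L(\{w,y\})$ and the edge $ab$ is cut by neither $w$ nor $y$. For a common neighbor $c$ of $a$ and $b$, we have $d_{ac}=d_{ab}+d_{bc}$ and $d_{bc}=d_{ab}+d_{ac}$. Hence $d_{ab}=0$, and hypothesis ii holds.

By (6), any fixed linear functional of $g$ has rank at most $4n$ as a function of $x,y,z$. Choose a triple $I$ containing $i_0$, and divide $X^3$ into at most $2^{9h}$ product sets according to $x_I,y_I,z_I$. These strings differ from $w_I$. By part ii of Proposition 5.4, $M$ is a fixed linear functional of $g$ on each product set. So its rank is at most $R=4n2^{9h}$.

Given half-cubes $F,F'$, choose $I$ to contain $i_0$ and the positions of the symbols that hold their defining bits. If $x\in F\cap F'$, $y\notin F$, and $z\notin F'$, then $x_I$ differs from $w_I,y_I,z_I$. The same argument bounds the rank of this restriction of $D$ by $R$. This proves hypothesis iii.

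Proposition 5.3 and (5) now give
$$2^{22h}/n=O(h^3n^22^{18h}).$$
Thus $n\ge2^h$ for large $h$. For a given $k$, take the largest $h$ for which $H$ has at most $k$ vertices, and add isolated vertices. ∎

## 6. Concluding remarks

We have shown that exact affine reformulations of polynomial size cannot extend TVPI algorithms to assignments, to shortest paths in flow form, or to triangle inequalities. Each triangle inequality has a single positive coefficient, so its solutions form a semilattice of the kind discussed in [3, Section 7]. Theorem 5.1 therefore gives an optimal exponential separation between polyhedral semilattices and affine images of the lattices defined by monotone systems.

Theorems 3.1 and 4.1 also hold if each pair of variables may be restricted to an arbitrary convex subset of the plane. To see this, choose a preimage of every vertex, and replace each planar set by the convex hull of the projections of these points. The result is a TVPI lift with the same number of variables. For cones of small dimension, faces spanned by few points were used as an obstruction to lifts by Fawzi [6].

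Three questions remain open. The first is whether $\tau(B_k)=2^{\Theta(k)}$. The square root in Theorem 3.1 arises because Bob names $O(\log n)$ variables during the search. The second is whether comparable bounds hold for lifts that only approximate the optimal values, since all our proofs use exact tightness. The third is whether the spanning tree polytope has a TVPI lift of polynomial size.
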